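# Every Slowly Varying Decay Law is, up to a Constant Factor, the Convergence Rate of a Polynomial Differential Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagt and Peet characterize rate performance by Lyapunov functions for general time-invariant decay laws. For polynomial vector fields, their Sum-of-Squares (SOS) tests cover exponential and rational decay. How far this list of tests can be completed depends on which decay laws polynomial vector fields actually have.

In this paper, we show that all sufficiently slow laws occur. Let $b$ be positive and nonincreasing, with $b(t)\to0$ and $b(2t)\ge 2^{-1/2240}b(t)$ for large $t$. We construct a polynomial vector field on $\mathbb R^{21}$, with real coefficients and degree at most 155, such that every solution has norm at most $b(t)$ for $t\ge1$, and almost every solution eventually has norm at least a fixed multiple of $b(t)$. The gain can be made arbitrarily close to one, but in general not equal to one. It follows that no countable list of decay laws suffices for polynomial systems, even in fixed dimension and degree.

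## I. Introduction

A proof of stability for an Ordinary Differential Equation (ODE) is most useful when it also says how fast solutions converge. Jagt and Peet [1], building on work of Grüne [2], express such information through bounds of the form
$$\alpha(\phi_f(x,t))\le M\beta(\alpha(x),kt),$$
where $\alpha$ measures the state and $\beta$ is the flow of a scalar equation $\dot y=\rho(y)$. They show that these bounds are equivalent to Lyapunov inequalities with the same rate $k$ and gain $M$. They then derive SOS tests for exponential, rational and finite-time decay. The rational case is developed further in [3].

The Lyapunov theory in [1] thus allows a functional parameter, $\rho$, whereas the tests cover a short list. One might expect this gap to be harmless for polynomial vector fields. In a given dimension and degree these have finitely many coefficients, and a few further laws, such as powers with logarithmic corrections, might exhaust the possibilities.

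The goal of this paper is to show that no such classification exists. For any decay law $b$ with $b(2t)\ge2^{-1/2240}b(t)$ for large $t$, and any $M>1$, we construct a polynomial vector field of fixed dimension and degree, with gain at most $M$, for which
$$c\,b(t)\le\|\phi_f(x,t)\|\le b(t).$$
The upper bound holds for all $x$ and $t\ge1$. The lower bound holds for almost all $x$ and large $t$. The law $b$ need not be computable, and it may switch irregularly between different kinds of decay.

Several limitations of polynomial stability analysis are already known. Stable polynomial systems may lack analytic or polynomial Lyapunov functions [4], [5], and even Lyapunov functions in larger definable classes [6]. Stability is also undecidable [7], [8]. From [7], [8] we take the device of placing a compact flow in the angular variables of a polynomial system. These results do not prescribe a convergence rate.

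Closest in spirit is the work on universal equations. Vijayaraghavan [9] showed that algebraic differential equations have solutions exceeding any prescribed growth bound. Following Rubel [10], Bournez and Pouly [11] found one polynomial ODE whose solutions approximate any continuous function. There, however, the function is encoded in one selected initial state, and the other solutions are unconstrained. Rate performance concerns all initial states at once. To our knowledge, no universality theorem has been available in this setting.

There are three obstacles to such a theorem. First, the law must be stored in the digits of the coefficients. Reading these digits amplifies errors exponentially, and yet almost every initial state must give the correct reading. Second, a mechanism on a compact state space that can wait arbitrarily long has states that wait forever. These states must also obey the upper bound. This difficulty is familiar from Hooper's immortality problem [12]. Third, the norm of the state cannot decrease monotonically, since this would force power-law decay (Prop. 13).

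We state the main result in Section III and address the first two obstacles in Section IV. The law is stored in a trajectory of a forced pendulum. An attracting heteroclinic cycle, as in Bowen's example [13], restarts this trajectory with increasing accuracy. A restart near time $t$ lasts for a time of order $\log t$, which suffices to read the value $b(t)$. States that restart too rarely are detected by an unbounded integral of a quasi-periodic function, of the kind found by Poincaré [14]. In Section V, we address the third obstacle using Adler's phase-locking equation [15] as a ratchet, and we assemble the vector field. Section VI gives the consequences for rate performance and SOS tests.

## II. Notation

We write $\mathbb R_+:=[0,\infty)$, $\mathbb T:=\mathbb R/2\pi\mathbb Z$, and $\|\cdot\|$ for the Euclidean norm. We identify $\mathbb C$ with $\mathbb R^2$. The solution of $\dot x=f(x)$ starting at $x$ is $\phi_f(x,t)$, and $D^+$ is the upper right Dini derivative.

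The letter $C$ denotes a positive constant that may change between occurrences, and $p\asymp q$ means $C^{-1}q\le p\le Cq$. Constants, including those in $O(\cdot)$, may depend on the prescribed law and gain. They never depend on the solution under consideration.

## III. Decay Laws of Polynomial Vector Fields

We first recall the notion of performance from [1].

**Definition 1.** A continuous $\beta:\mathbb R_+^2\to\mathbb R_+$ is *normalized and time-invariant* if $\beta(y,0)=y$ and $\beta(\beta(y,s),t)=\beta(y,s+t)$. For such $\beta$, a vector field $f$ is *$\beta$-stable* on $G$ with respect to $\alpha$, with rate $k$ and gain $M$, if
$$\alpha(\phi_f(x,t))\le M\beta(\alpha(x),kt),\qquad\forall x\in G,\ t\ge0.$$

Next, we specify the laws to be realized.

**Definition 2.** A *decay law* is a nonincreasing function $b:\mathbb R_+\to(0,\infty)$ that tends to zero. It is

- *$\delta$-slow* if $b(2t)\ge2^{-\delta}b(t)$ for all large $t$;
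- *slowly varying* if $b(2t)/b(t)\to1$;
- *$\delta$-regular* if $b=1$ on $[0,1]$ and $t^\delta b(t)$ is nondecreasing.

A slowly varying law is $\delta$-slow for every $\delta>0$. A $\delta$-regular law is continuous and satisfies
$$b(st)\ge s^{-\delta}b(t),\qquad \forall s\ge1,\ t\ge0.\tag{1}$$
Every $\delta$-slow law $b$ satisfies $b\asymp\tilde b$ for some $\delta$-regular $\tilde b$. Indeed, take $t_0\ge1$ large, set $\tilde b=1$ on $[0,t_0]$ and $\tilde b(2^jt_0)=b(2^jt_0)/b(t_0)$, and interpolate $\log\tilde b$ linearly in $\log t$.

**Theorem 3.** *Let $\delta:=1/2240$. For every $\delta$-slow decay law $b$ and every $M>1$, there exist $c>0$ and a real polynomial vector field $f$ on $\mathbb R^{21}$, of degree at most 155, such that:*

1. *$\|\phi_f(x,t)\|\le M\|x\|$ for all $x\in\mathbb R^{21}$ and $t\ge0$;*
2. *$\|\phi_f(x,t)\|\le b(t)$ for all $x\in\mathbb R^{21}$ and $t\ge1$;*
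3. *$\liminf_{t\to\infty}\|\phi_f(x,t)\|/b(t)\ge c$ for all $x$ outside the zero set of a fixed nonzero polynomial.*

Statements 1 and 2 imply global asymptotic stability. The theorem applies to $(1+t)^{-\epsilon}$ for $0<\epsilon\le\delta$, to $1/\log(e+t)$, and to iterated logarithms. It also applies to laws that alternate between being constant and decaying like $t^{-\delta}$, with arbitrary switching times. In particular, typical solutions of two such systems can overtake each other infinitely often, by unbounded factors.

## IV. An Auxiliary System with a Prescribed Running Minimum

In this section, we construct a system with a scalar output whose running minimum follows a prescribed law. Fix a $\frac1{80}$-regular decay law $a$, and define
$$U(s):=a(e^{4s})^{-1/2},\qquad s\ge0.$$
Then $U$ is nondecreasing and unbounded, $U(0)=1$, and $\log U$ is $\frac1{40}$-Lipschitz.

The system has states $(u,v)\in[-1,1]^2$, $y\in\mathbb R^6$, $w\in\mathbb R$, $\theta\in\mathbb T^2$ and $\zeta\in\mathbb C$. With $\sigma:=(1-u^2)(1-v^2)$ and $\lambda:=(1-u)/2$, it is given by
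$$\begin{aligned}
\dot u&=(1-u^2)(v+\sigma^4u), &\dot v&=(1-v^2)(-u+\sigma^4v),\\
\dot y&=F(y)+\lambda(\gamma-y), &\dot w&=h(y)w+\lambda(1-w),\\
\dot\theta&=(\omega,1), &\dot\zeta&=g(\theta)-(1-u^2)\zeta,
\end{aligned}\tag{2}$$
where
$$F(y):=\frac{16\mu\,(-y_2,\ y_1,\ -2y_4y_6,\ 2y_3y_6,\ -Ky_2y_4y_5y_6,\ Ky_2y_4y_5^2)}{(1+\|y\|^2)^2},$$
$$h(y):=\frac{y_6}{5(1+\|y\|^2)},\qquad g(\theta):=\frac1{(2e^{-i\theta_1}-1)(2e^{i\theta_2}-1)}.$$
The constants $K,\mu>0$ will be absolute. Only $\gamma\in\mathbb R^6$ and $\omega\in\mathbb R$ depend on $a$. The output is
$$Z:=\frac{u^2+v^2}{(1+\|y\|^2)(1+w^2+|\zeta|^2)}\in[0,2].\tag{3}$$

The functions $F$ and $h$ are bounded and globally Lipschitz, with $|h|\le\frac1{10}$, and $|g|\le1$. Hence solutions exist for all real times. Since $\|(\dot u,\dot v)\|\le C\|(u,v)\|$, we also have
$$|\dot Z|\le CZ.\tag{4}$$

### A. Storing the Decay Law

We start by encoding $U$ in one trajectory of $F$.

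**Lemma 4.** *There are absolute constants $K,\mu>0$ such that $F$ is $\frac1{10}$-Lipschitz and $\dot y=F(y)$ has a bounded solution $\bar y$ on $\mathbb R$ satisfying*
$$\int_0^th(\bar y(s))\,ds=\log U(t)+O(1),\qquad t\ge0.\tag{5}$$

The proof, by the method of lower and upper solutions, is given in Appendix A. We next transfer this information from the trajectory to the coefficient $\gamma$. Define $\lambda_0(t):=(1-\tanh t)/2$.

**Lemma 5.** *There exists $\gamma\in\mathbb R^6$ such that $\dot y=F(y)+\lambda_0(t)(\gamma-y)$ has a bounded solution $y^*$ on $\mathbb R$ that also satisfies (5).*

*Proof.* Let $E(t):=(1+e^{-2t})^{-1/2}$. Then
$$\dot E=\lambda_0E\le e^{-|t|},\qquad\int_{\mathbb R}\dot E=1,\qquad 2^{-1/2}\le \frac{E(t)}{\min\{1,e^t\}}\le1.$$
Consider the Banach space of continuous $\Delta:\mathbb R\to\mathbb R^6$ with finite norm $\|\Delta\|_*:=\sup_t\max\{1,e^t\}\|\Delta(t)\|$. For such $\Delta$, define
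$$G_\Delta:=F(\bar y+\Delta)-F(\bar y),\qquad\gamma_\Delta:=\int_{\mathbb R}(\dot E\bar y-EG_\Delta),$$
$$(\mathcal T\Delta)(t):=\frac1{E(t)}\int_{-\infty}^t\big[EG_\Delta+\dot E(\gamma_\Delta-\bar y)\big].$$
The last integrand has integral zero over $\mathbb R$ and is bounded by $Ae^{-|t|}$ for some $A$. Its primitive is therefore bounded by $Ae^{-|t|}$ as well, so $\|\mathcal T\Delta\|_*\le\sqrt2A$.

If $\|\Delta-\Delta'\|_*=d$, then $E\|G_\Delta-G_{\Delta'}\|\le de^{-|t|}/10$ and $\|\gamma_\Delta-\gamma_{\Delta'}\|\le2d/10$. The same estimate gives $\|\mathcal T\Delta-\mathcal T\Delta'\|_*\le3\sqrt2d/10$. Hence $\mathcal T$ has a fixed point $\Delta$.

Differentiation shows that $y^*:=\bar y+\Delta$ solves the stated equation with $\gamma=\gamma_\Delta$. Property (5) persists because $h$ is Lipschitz and $\Delta$ is integrable on $\mathbb R_+$. ∎

### B. Reading the Decay Law

We now show that the signal $\lambda$ in (2) repeatedly reproduces $\lambda_0$. Define the *height* $H:=-\log\sigma\in[0,\infty]$. From (2), $\dot\sigma=-2\sigma^5(u^2+v^2)$. Thus either $H\equiv\infty$, or
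$$8(1-e^{-H})\le\frac{d}{dt}e^{4H}=8(u^2+v^2)\le16.\tag{6}$$
If $H>0$, all zeros of $u$ are simple, since at such a zero $\dot u=v\ne0$.

**Lemma 6.** *Suppose $H:=H(0)$ is sufficiently large, possibly infinite.*

1. *We have $\int_0^{H/2}(1-u^2)\,dt\le C$.*
2. *If $H<\infty$, then $u$ has a zero in $[0,2H]$. If moreover $u(0)=0$, the two adjacent zeros lie at $\pm H+O(1)$.*
3. *If $H<\infty$ and $u(0)=0<v(0)$, then $|u(t)-\tanh t|\le Ce^{|t|-H}$ for $|t|\le3H$.*

*Proof.* If $u\equiv\pm1$, there is nothing to prove. Otherwise, put $\chi:=\arcsin u$ and $\nu:=v\cos\chi$. Then $\nu^2=\cos^2\chi-\sigma$, and
$$\dot\chi=\nu+\sigma^4u\cos\chi,\qquad\dot\nu=-\sin\chi\cos\chi+\sigma^4\nu(1-u^2-v^2).$$
Omitting the terms with $\sigma^4$ leaves a pendulum whose vector field is 1-Lipschitz. By (6), $\sigma(t)^4\le2e^{-4H}$ for $|t|\le3H$. Consider a pendulum solution starting at distance $d$ from $(\chi(0),\nu(0))$. By Grönwall's inequality, its distance from $(\chi(t),\nu(t))$ is at most
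$$(d+4e^{-4H})e^{|t|},\qquad |t|\le 3H.\tag{7}$$

For Statement 1, compare with a separatrix $\nu=\pm\cos\chi$, for which we can take $d\le e^{-H/2}$. The integral of $\cos^2\chi$ along a separatrix is 2, and (7) has bounded integral over $[0,H/2]$. If $H=\infty$, then (7) vanishes.

For Statement 3, compare with the separatrix $\sin\chi=\tanh t$, for which $d\le e^{-H}$.

For Statement 2, take $d=0$, so that (7) is at most $4e^{-H}$. The comparison solution is periodic. Its zeros are spaced by twice the complete elliptic integral of modulus $\sqrt{1-e^{-H}}$, which equals $H+O(1)$. It also satisfies $|\nu|\ge\frac12$ whenever $|\chi|\le\frac12$. Each of its passages through $|\chi|\le\frac12$ therefore lasts at most two time units and contains exactly one zero of $u$. There are no other zeros. ∎

A *cycle* is an interval $[t_-,t_+]$ between consecutive descending zeros of $u$. It contains one ascending zero, its *centre*. The height of the cycle is the value of $H$ at the centre. The next lemma shows that the first half of a cycle resets $(y,w)$, and the second half reads $U$.

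**Lemma 7.** *Consider a cycle with centre $0$ and sufficiently large height $H$, and let $n:=\|y\|+|w|$.*

1. *We have $n(t_+)\le\frac12n(t_-)+Ce^{H/5}$. On $[t_-,0]$, we have $\|y\|\le C(1+\|y(t_-)\|)$ and $|w|\le C(1+|w(t_-)|)$.*
2. *If $n(t_-)\le e^{H/2}$, then $\|y(t)\|\le C$ and $w(t)\asymp U(t)$ for $t\in[0,t_+]$.*

*Proof.* By Lemma 6, $t_\pm=\pm H+O(1)$ and $|\lambda-\lambda_0|\le Ce^{|t|-H}$ on the cycle. Let $\ell(s,t)$ be the length of $[s,t]\cap(-\infty,0]$. It follows that
$$\int_s^t\lambda=\ell(s,t)+O(1),\qquad t_-\le s\le t\le t_+.\tag{8}$$
Consequently,
$$P(t,s):=\exp\int_s^t\big(\tfrac1{10}-\lambda\big)\asymp e^{(t-s)/10-\ell(s,t)}.$$
Both $\|y\|$ and $|w|$ satisfy $D^+m\le(\frac1{10}-\lambda)m+C$. Statement 1 follows by integrating this inequality with the kernel $P$, noting that $P(t_+,t_-)\le Ce^{-4H/5}$.

For Statement 2, let $d:=\|y-y^*\|$. Since $y^*$ is bounded,
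$$D^+d\le(\tfrac1{10}-\lambda)d+Ce^{|t|-H}.$$
For $t_-\le s\le0\le t\le t_+$, we have $P(t,s)e^{|s|-H}\le Ce^{-4H/5}$. Therefore
$$d(t)\le C\big(d(t_-)+H\big)e^{-4H/5}+Ce^{t-H},\qquad t\in[0,t_+].$$
As $d(t_-)\le e^{H/2}+C$, both $d$ and its integral are bounded by $C$ on $[0,t_+]$. This proves the bound on $y$.

Now put $Q(t,s):=\exp\int_s^t(h(y)-\lambda)$. By Lemma 5, (8) and the bound on $\int d$, we have $Q(t,0)\asymp U(t)$ on $[0,t_+]$. Variation of constants gives
$$w(t)=Q(t,0)\Big[Q(0,t_-)w(t_-)+\int_{t_-}^tQ(0,s)\lambda(s)\,ds\Big].$$
For $s\le0$ we have $Q(0,s)\le Ce^{9s/10}$, so the first term in the bracket is $O(e^{-2H/5})$. For $s\ge0$ we have $Q(0,s)\le C$, and $\int_0^{t_+}\lambda\le C$. Hence the integral is bounded above. It is bounded below by the contribution of $[-1,0]$, where $\lambda\ge\frac12$. Thus $w(t)\asymp U(t)$ when $H$ is large. ∎

### C. Detecting Long Cycles

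Lemma 7 gives no information while a cycle is unfinished, and solutions with $H=\infty$ have no cycles. These cases are handled by $\zeta$, which integrates $g$ between the zeros of $u$. Define
$$I(\theta,t):=\int_0^tg\big(\theta+s(\omega,1)\big)\,ds.$$

**Lemma 8.** *There exists $\omega$ such that, for all $\theta\in\mathbb T^2$, all $t\ge0$ and all sufficiently large $S$,*
$$|I(\theta,t)|\le CU(t),\qquad\max_{0\le t\le e^{2S}}|I(\theta,t)|\ge C^{-1}U(S).$$

The proof selects the continued fraction of $\omega$ and is given in Appendix B. The two bounds differ by an exponential in time. This is acceptable because, on a typical solution, cycles near time $t$ have length of order $\log t$.

### D. The Running Minimum of the Output

With $\gamma$ and $\omega$ now fixed, we combine the preceding lemmas.

**Proposition 9.** *The output of (2) has the following properties.*

1. *Every solution satisfies $\min_{[0,T]}Z\le Ca(T)$ for all $T\ge0$.*
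2. *Every solution with $0<\sigma(0)<1$ satisfies $Z>0$, and $Z(t)\ge C^{-1}a(t)$ after a time that may depend on the solution.*

*Proof.* For Statement 1, we may assume that $T$ is large and that $Z\ge a(T)$ on $[0,T]$. Put $S:=\frac14\log T$, so that $a(T)=U(S)^{-2}$. By (3), it suffices to show that $|w|$ or $|\zeta|$ reaches $C^{-1}U(S)$ in $[0,T]$.

At time zero, $H\ge1-\sigma\ge(u^2+v^2)/2\ge a(T)/2$. By (6), $\dot H\ge e^{-4}H$ while $H\le1$. Hence $H\ge1$ after time $O(\log T)$. From then on, $e^{4H}$ is infinite or grows at a rate above 5. It follows that $H(T/2)\ge S$. We distinguish two cases.

Suppose first that $H(T/2)\ge2\sqrt T$. On $\mathcal I:=[T/2,T/2+\sqrt T]$, Lemma 6 gives $\int_{\mathcal I}(1-u^2)\le C$. Integrating the equation for $\zeta$ yields
$$|I(\theta(T/2),t)|\le C\max_{\mathcal I}|\zeta|,\qquad 0\le t\le\sqrt T=e^{2S}.$$
By Lemma 8, $\max_{\mathcal I}|\zeta|\ge C^{-1}U(S)$.

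Suppose next that $H(T/2)<2\sqrt T$. By (6), $S\le H\le2\sqrt T+1$ on $[T/2,T]$. By Lemma 6, this interval contains a cycle. At the start of the cycle, (3) gives
$$n\le3U(S)\le3e^{S/40}\le e^{H/2}.$$
By Lemma 7, at its end we have $w\ge C^{-1}U(H)\ge C^{-1}U(S)$. This proves Statement 1.

For Statement 2, positivity follows from (4). By (6) and Lemma 6, the solution eventually runs through consecutive cycles whose heights $H_j$ increase to infinity. Let $n_j$ be the value of $n$ at the start of cycle $j$. Lemma 7 gives $n_{j+1}\le n_j/2+Ce^{H_j/5}$, so $n_j\le e^{H_j/2}$ for large $j$. Both parts of that lemma then give $\|y\|\le C$ and $|w|\le CU(H_j)$ throughout every sufficiently late cycle.

Next consider $\zeta$. Its variation-of-constants kernel $\exp(-\int_s^t(1-u^2))$ is nondecreasing in $s$ and at most one. Integration by parts therefore gives
$$|\zeta(t)|\le e^{-\int_{t_-}^t(1-u^2)}|\zeta(t_-)|+\max_{t_-\le s\le t}|I(\theta(s),t-s)|.$$
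Splitting $[s,t]$ into at most three intervals of length at most $H_j$, Lemma 8 bounds the last term by $CU(H_j)$. By Statement 3 of Lemma 6, the integral of $1-u^2$ over a late cycle is at least one. Thus $|\zeta(t_+)|\le e^{-1}|\zeta(t_-)|+CU(H_j)$, and $|\zeta|\le CU(H_j)$ on every sufficiently late cycle.

Finally, for $t$ in such a cycle, we have $u^2+v^2\ge\frac12$, and $e^{4H_j}\le17t$ by (6). Using (1),
$$Z(t)\ge C^{-1}U(H_j)^{-2}\ge C^{-1}a(17t)\ge C^{-1}a(t).\qquad∎$$

## V. A Polynomial Realization of the Decay Law

It remains to make the norm of the state follow the running minimum of $Z$. Subsection V-A does this for a scalar variable $R$. Subsection V-B embeds the resulting equations in a polynomial vector field.

### A. Tracking the Running Minimum

For $\kappa>0$, consider the equations
$$\dot\psi=1-\frac ZR\sin\psi,\qquad\dot R=-\kappa\dot\psi R,\qquad R>0.\tag{9}$$
Note that $Re^{\kappa\psi}$ is constant. The phase $\psi$ is locked while $Z>R$ and advances while $Z<R$.

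**Lemma 10.** *Let $Z$ be the output of a solution of (2), or let $Z\equiv0$. Every solution of (9) satisfies, for $t\ge s\ge0$:*

1. *$\psi(t)\ge\psi(s)-\pi$, and hence $R(t)\le e^{\pi\kappa}R(s)$;*
2. *$R(t)\le C(1+R(0))\,a(t)$;*
3. *$R(t)\ge e^{-2\pi\kappa}\min\{R(0),\min_{[0,t]}Z\}$.*

*Proof.* Statement 1 holds because $\dot\psi=1$ whenever $\psi\in\pi\mathbb Z$.

For Statement 2, put $L:=4\pi+2\kappa^{-1}\log2$ and let $t\ge2L$. Apply Prop. 9 to the solution restarted at $t/2$. Together with (4), this gives a subinterval of $[t/2,t]$, of length $L$, on which $Z\le C_1a(t)$.

If $R\le2C_1a(t)$ somewhere on this subinterval, then $R(t)\le Ca(t)$ by Statement 1. Otherwise $\dot\psi\ge\frac12$ throughout it. Then $\psi(t)-\psi(t/2)\ge L/2-2\pi$, so $R(t)\le R(t/2)/2$. Since $a(t)\ge a(t/2)/2$, in both cases
$$\frac{R(t)}{a(t)}\le\max\Big\{C,\ \frac{R(t/2)}{a(t/2)}\Big\}.$$
Iterating until the time is below $2L$, and then using Statement 1, proves Statement 2.

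Statement 3 is immediate if $\psi(t)\le\psi(0)+2\pi$. Otherwise, choose a level in $\frac\pi2+2\pi\mathbb Z$ that lies in $[\psi(t)-2\pi,\psi(t))$, and let $s$ be its first hitting time. Then $\dot\psi(s)\ge0$, so $R(s)\ge Z(s)$. Also $R(t)\ge e^{-2\pi\kappa}R(s)$. ∎

### B. Construction of the Vector Field

Split $x\in\mathbb R^{21}$ into blocks $x_1,\dots,x_5\in\mathbb C$, $x_6\in\mathbb R^7$ and $x_7\in\mathbb R^4$. The directions of these blocks carry the variables of (2) and the phase $\psi$, while their norms carry $R$. Specifically, let
$$R:=\prod_{j=1}^7\|x_j\|^2,\qquad e^{i\theta_j}:=\frac{x_j^2}{\|x_j\|^2}\quad(j\le5),$$
$$\theta:=(\theta_1,\theta_2),\qquad u:=\cos\theta_3,\qquad v:=\cos\theta_4,\qquad\psi:=\theta_5.$$
Define $y,w,\zeta$ by $x_6=\xi_6(1,y)$ and $x_7=\xi_7(1,w,\zeta)$, where $\xi_j$ is the first entry of $x_j$. Next, put
$$\Theta:=\Big(\omega,\ 1,\ -(v+\sigma^4u)\sin\theta_3,\ (u-\sigma^4v)\sin\theta_4,\ 1-\frac ZR\sin\theta_5\Big),$$
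$$Y_j:=\tfrac i2\Theta_jx_j\quad(j\le5),\qquad Y_6:=\xi_6\big(0,\ F(y)+\lambda(\gamma-y)\big),$$
$$Y_7:=\xi_7\big(0,\ h(y)w+\lambda(1-w),\ g(\theta)-(1-u^2)\zeta\big).$$
Finally, let $J:=(5-4\cos\theta_1)(5-4\cos\theta_2)\in[1,81]$. Using the real inner product, define
$$X_j:=Y_j-\frac{\langle x_j,Y_j\rangle}{\|x_j\|^2}x_j-\frac\kappa{14}\Theta_5x_j,\qquad f_j(x):=JR^{11}X_j-\Big(\|x_j\|^2-\frac{\|x\|^2}7\Big)x_j.\tag{10}$$

*Proof of Theorem 3.* The rescaling $f\mapsto\epsilon f(\cdot/\epsilon)$ preserves the gain. We may therefore assume that $b$ is $\delta$-regular, and prove Statement 2 with $Cb(t)$ in place of $b(t)$.

**Parameters.** Let $\kappa:=14\pi^{-1}\log M$, $B:=b^{14}$ and $\tau_*(t):=tB(t)^{11}$. Since $154\delta<\frac12$, the function $\tau_*(t)/\sqrt t$ is nondecreasing, and $\tau_*$ is a homeomorphism of $\mathbb R_+$. Define $a$ by
$$a(\tau_*(t))=B(t).$$
Then $a$ is $28\delta$-regular, and $28\delta=\frac1{80}$. Choose $\gamma$ and $\omega$ for this $a$ as in Section IV.

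**Polynomiality.** We have $1+\|y\|^2=\|x_6\|^2/\xi_6^2$, and similarly for $x_7$. Hence $F$, $h$, $Z$, $Y_6$ and $Y_7$ have no $\xi_j$ in their denominators. Moreover, $Jg$ is a trigonometric polynomial. Each entry of $JX_j$ is thus a polynomial divided by a product of powers of the $\|x_l\|^2$. The largest power needed is ten, in $\Theta_3$ and $\Theta_4$.

It follows that $JR^{11}X_j$ is a polynomial divisible by $R$. Since $JX_j$ is a sum of homogeneous terms of degrees $1$ and $-13$, the degree of $f$ is at most $14\cdot11+1=155$.

**Reduced equations.** The sets $\{x_j=0\}$ and $\{\xi_j=0\}$ are invariant. On $\{R>0\}$, introduce the time $\tau$ by $\dot\tau=JR^{11}$. Terms parallel to $x_j$ do not change its direction. Also, the last terms in (10) cancel in $\frac d{dt}\log R$. In the time $\tau$, therefore, $(\psi,R)$ solves (9). If $\xi_6\xi_7\ne0$, the other variables solve (2), and otherwise $Z\equiv0$. Lemma 10 applies in both cases. On $\{R=0\}$, we take $\psi$ to be constant.

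**Statement 1.** With $N:=\|x\|^2$, we have
$$\dot N=-\frac\kappa7\dot\psi N-2\sum_{j=1}^7\Big(\|x_j\|^2-\frac N7\Big)^2.\tag{11}$$
Thus $Ne^{\kappa\psi/7}$ is nonincreasing. Lemma 10 gives $N(t)\le M^2N(s)$ for $t\ge s$. This proves Statement 1, and shows that solutions exist for all $t\ge0$.

**Statement 2.** We first show that
$$R(t)\le CB(t),\qquad t\ge\tfrac12.\tag{12}$$
We may assume $R>0$. Since $Z\le2$, we have $\dot R\le-\frac\kappa2R^{12}$ whenever $R\ge4$. Hence $R(t)\le C$ for $t\ge\frac14$, whatever the initial state.

Set $\tau(\frac14)=0$. For $t\ge\frac12$, Lemma 10 gives
$$R(t)\le Ca(\tau(t)),\qquad\tau(t)\ge C^{-1}tR(t)^{11}.$$
If $R(t)\ge B(t)$, then $\tau(t)\ge C^{-1}\tau_*(t)$, and (1) yields $R(t)\le Ca(\tau_*(t))=CB(t)$. This proves (12).

Now let $t\ge1$. If $N\le14R^{1/7}$ at some time in $[t/2,t]$, then (12) and Statement 1 give $N(t)\le Cb(t)^2$.

Otherwise, at each time in this interval some block satisfies $\|x_j\|^2\le N/14$. The last term of (11) is then at most $-N^2/98$. Put $E(s):=e^{\kappa(\psi(s)-\psi(t))/7}$, so that $E(t)=1$ and $E(s)\le M^2$ for $s\le t$. We obtain
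$$\frac d{ds}\frac1{N(s)E(s)}\ge\frac1{98E(s)}\ge\frac1{98M^2},\qquad s\in[t/2,t].$$
Hence $N(t)\le196M^2/t\le Cb(t)^2$. This proves Statement 2.

**Statement 3.** Suppose that $R\,\xi_6\xi_7\ne0$ and $0<\sigma<1$ initially. This excludes only the zero set of a fixed nonzero homogeneous polynomial. By Prop. 9 and Lemma 10, there is $c_x>0$, depending on the solution, such that
$$R(t)\ge\min\{c_x,\ C^{-1}a(\tau(t))\}.$$
By (1), $B(s)^{11}\le(t/s)^{1/2}B(t)^{11}$ for $s\le t$. Integrating (12) then gives $\tau(t)\le C\tau_*(t)$ for $t\ge1$. Since $B(t)\to0$, it follows that $R(t)\ge C^{-1}B(t)$ for large $t$. Finally, the arithmetic-geometric mean inequality gives $N\ge7R^{1/7}\ge C^{-1}b^2$. ∎

## VI. Consequences for Rate Performance and SOS Tests

We now return to the framework of Definition 1, and then examine how far the hypotheses of Theorem 3 can be relaxed.

### A. Realization of Time-Invariant Bounds

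Every sufficiently flat generator $\rho$ describes the performance of some polynomial system, with a bound that is attained up to a constant factor.

**Corollary 11.** *Let $\beta$ be the flow of $\dot y=\rho(y)$ on $[0,y_0]$. Suppose that $\rho$ is continuous, $\rho(0)=0$, and $-\rho(y)/y^{2241}$ is positive and nondecreasing on $(0,y_0]$. For every $M>1$, there exist $c>0$ and a polynomial $f$ on $\mathbb R^{21}$, of degree at most 155, which is $\beta$-stable on $G:=\{\|x\|\le y_0\}$ with respect to $\|\cdot\|$, with rate 1 and gain $M$, and which satisfies*
$$\liminf_{t\to\infty}\frac{\|\phi_f(x,t)\|}{\beta(\|x\|,t)}\ge c\qquad\text{for almost every }x\in G.$$

*Proof.* Put $b(t):=\beta(y_0,t)$, which is positive and tends to zero. By the monotonicity assumption,
$$t=\int_{b(t)}^{y_0}\frac{dy}{|\rho(y)|}\le\frac{\delta\,b(t)}{|\rho(b(t))|}.$$
Thus $t^\delta b(t)$ is nondecreasing, and (1) holds. Let $f_0$ be given by Theorem 3, with gain $M_1:=\sqrt M$.

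For $x\in G\setminus\{0\}$, write $\|x\|=b(s)$, so that $\beta(\|x\|,t)=b(s+t)$. Put $\eta:=M_1^{1/\delta}-1$. By (1), $\beta(\|x\|,t)\ge\|x\|/M_1$ when $t\le\eta s$. Since $|\rho(y)|\le Cy$, the same inequality holds for $t\le t_0$, where $t_0\in(0,1]$ is independent of $x$. At all remaining times, $b(s+t)\ge\epsilon b(t)$, with $\epsilon:=(1+1/\eta)^{-\delta}$.

Define $f(x):=\epsilon f_0(x/\epsilon)/t_0$. Its solutions are bounded by $M_1\|x\|$ for $t\ge0$ and by $\epsilon b(t)$ for $t\ge t_0$. This proves $\beta$-stability. The lower bound follows from Statement 3 of Theorem 3, together with (1) and $\beta(\|x\|,t)\le b(t)$. ∎

For example, the corollary applies to $\rho(y)=-e^{-1/y}$ with $y_0$ small. The functional freedom in the converse theorems of [1] is therefore needed even for polynomial systems. It cannot be replaced by a countable list, even if the measure of the state may also vary.

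**Corollary 12.** *For $i\in\mathbb N$, let $\alpha_i$ be continuous and positive definite on $\mathbb R^{21}$, and let $\beta_i$ be normalized and time-invariant, with $\beta_i(y,t)\to0$ as $t\to\infty$ for each $y$. Then some vector field from Theorem 3 is not $\beta_i$-stable with respect to $\alpha_i$, for any $i$, any positive rate, any gain, and any neighborhood of the origin.*

*Proof.* Choose $t_1\ge1$ and $t_{j+1}\ge2^{1/\delta}t_j$ so large that
$$j\beta_i(j,s)<\min\{\alpha_i(x)\mid j^{-2}\le\|x\|\le1\},\qquad\forall i\le j,\ s\ge t_j/j.$$
Let $b$ be a $\delta$-regular law with $b(t_j)=1/j$, and apply Theorem 3. For almost every $x$ and all large $j$, we have $j^{-2}\le\|\phi_f(x,t_j)\|\le1$. Each $\beta_i$ is nondecreasing in its first argument [1, Lemma 3]. For fixed $i$, $k>0$ and gain, the bound in Definition 1 therefore fails at $t_j$ when $j$ is large. ∎

### B. Limits on the Gain and the Decay Law

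The following observations use standard arguments.

**Proposition 13.** *Let the origin be asymptotically stable for a polynomial vector field $f$.*

1. *Suppose that, near the origin, some real-analytic positive definite $V$ satisfies $\nabla V^Tf\le0$. Then, for some $\epsilon>0$, all solutions starting near the origin are $O(t^{-\epsilon})$.*
2. *Suppose that $\|\phi_f(x,t)\|\le M\|x\|$ near the origin. Then either the origin is locally exponentially stable, or some solution satisfies $\liminf_{t\to\infty}t\|\phi_f(x,t)\|>0$.*

*Proof.* For Statement 1, the function $W(x):=V(x)-V(\phi_f(x,1))$ is analytic and nonnegative near zero. If $W(x)=0$, analyticity in time makes $V(\phi_f(x,t))$ constant for all $t\ge0$, so $x=0$.

By the Łojasiewicz inequality [16], a nonnegative analytic function with an isolated zero at the origin is locally bounded below by a positive multiple of a power of $\|x\|$. Hence $W\ge cV^m$ for some $c>0$ and $m\ge2$. Iteration gives $V(\phi_f(x,t))=O(t^{-1/(m-1)})$. Applying the same inequality to $V$ completes the proof.

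For Statement 2, linearization gives $\|e^{tDf(0)}\|\le M$. If $Df(0)$ is not Hurwitz, its restriction to the centre subspace is therefore skew-symmetric in a suitable inner product. In the associated norm, the reduced equation on a $C^2$ centre manifold [17] satisfies $\frac d{dt}\|z\|\ge-C\|z\|^2$. This gives the lower bound. ∎

A slowly varying law decays more slowly than every power. For such laws, the systems of Theorem 3 have no analytic Lyapunov function, even a nonstrict local one. The exponential and rational SOS programs in [1, Sec. V] are then infeasible on every neighborhood of the origin, at every degree, even with $k=0$.

Taking $V=\|x\|^2$ in Statement 1 shows that Theorem 3 is false for $M=1$, so its condition on the gain is sharp. Applying Statement 2 to $b(t)=(1+t)^{-\delta}$ shows that the theorem would be false for any $\delta>1$, in any dimension and degree.

## VII. Conclusion

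We have constructed one finite-parameter family of polynomial vector fields that realizes every $\frac1{2240}$-slow decay law up to a constant factor. The law bounds all solutions and is attained by almost all of them, with gain arbitrarily close to one. Thus the generality of the Lyapunov characterization in [1] is required by polynomial systems, and no countable collection of decay laws can replace it.

The coefficients are real numbers determined by the law. They cannot always be rational, since there are uncountably many inequivalent laws. We have not optimized the dimension, the degree or the exponent. In particular, the supremum of admissible exponents $\delta$ is only shown to lie between $1/2240$ and $1$.

## References

[1] D. S. Jagt and M. M. Peet, "Lyapunov functions can exactly quantify rate performance of nonlinear differential equations," arXiv:2601.01538, 2026.

[2] L. Grüne, "Input-to-state dynamical stability and its Lyapunov function characterization," *IEEE Trans. Autom. Control*, vol. 47, 2002.

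[3] D. S. Jagt and M. M. Peet, "An exact Lyapunov characterization of regional rate performance for rational stability," arXiv:2609.31854, 2026.

[4] A. A. Ahmadi and B. El Khadir, "A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function," *Syst. Control Lett.*, vol. 121, 2018.

[5] J. Liu and M. Fitzsimmons, "A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function," arXiv:2607.16171, 2026.

[6] M. V. Gasanov, "Converse Lyapunov theorems for planar singularities and two oscillatory modes," arXiv:2612.28914, 2026.

[7] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[8] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

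[9] T. Vijayaraghavan, "Sur la croissance des fonctions définies par les équations différentielles," *C. R. Acad. Sci. Paris*, vol. 194, 1932.

[10] L. A. Rubel, "A universal differential equation," *Bull. Amer. Math. Soc.*, vol. 4, 1981.

[11] O. Bournez and A. Pouly, "A universal ordinary differential equation," *Log. Methods Comput. Sci.*, vol. 16, 2020.

[12] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symb. Log.*, vol. 31, 1966.

[13] F. Takens, "Heteroclinic attractors: time averages and moduli of topological conjugacy," *Bol. Soc. Brasil. Mat.*, vol. 25, 1994.

[14] H. Poincaré, "Sur les courbes définies par les équations différentielles (quatrième partie)," *J. Math. Pures Appl.*, 1886.

[15] R. Adler, "A study of locking phenomena in oscillators," *Proc. IRE*, vol. 34, 1946.

[16] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

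[17] J. Carr, *Applications of Centre Manifold Theory*. Springer, 1981.

[18] C. De Coster and P. Habets, *Two-Point Boundary Value Problems: Lower and Upper Solutions*. Elsevier, 2006.

[19] A. Ya. Khinchin, *Continued Fractions*. University of Chicago Press, 1964.

## Appendix: Proofs of the Lemmas from Section IV

### A. Proof of Lemma 4

We use the following form of Nagumo's theorem [18, Ch. II]. Let $\Phi(s,z,p)$ be continuous, with $|\Phi|\le C(1+p^2)$. On a compact interval, let $z_-\le z_+$ be $C^2$ functions satisfying
$$\ddot z_-\ge\Phi(s,z_-,\dot z_-),\qquad\ddot z_+\le\Phi(s,z_+,\dot z_+).$$
Then, for any boundary values between $z_-$ and $z_+$, the equation $\ddot z=\Phi(s,z,\dot z)$ has a solution with those values that lies between $z_-$ and $z_+$.

Fix a $C^2$ function $\eta$ on $[0,\pi]$ that is positive in the interior, satisfies $|\dot\eta|\le1$, and equals $\min\{s,\pi-s\}$ near the endpoints. Since $\ddot\eta$ vanishes near the endpoints, we can choose $K>0$ with
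$$|\ddot\eta(s)|\le K\sin s\,\sin\eta(s),\qquad s\in[0,\pi].$$
Then choose $\mu>0$ so small that $F$ is $\frac1{10}$-Lipschitz.

Define $\Lambda(s):=40\mu\log U(s/\mu)$ for $s\ge0$, and $\Lambda(s):=0$ for $s<0$. This function is 1-Lipschitz. We claim that the forced pendulum equation
$$\ddot z=\Phi(s,z,\dot z):=\tfrac K2(4-\dot z^2)\sin s\,\sin z\tag{13}$$
has a solution on $\mathbb R$ with $|z-\Lambda|\le4\pi$ and $|\dot z|<2$.

For $j\in\mathbb Z$, let $m_j$ be the unique integer in $[\Lambda(j\pi)/\pi-1,\ \Lambda(j\pi)/\pi+1)$ for which $j+m_j$ is odd. The difference $m_{j+1}-m_j$ is odd and has modulus below three, so it equals $\pm1$.

For $s\in[0,\pi]$, define $z_-(j\pi+s)-\pi m_j$ by the following table.

| $(m_j-m_{j-1},\ m_{j+1}-m_j)$ | $(1,1)$ | $(-1,-1)$ | $(1,-1)$ | $(-1,1)$ |
|---|---|---|---|---|
| Value | $s$ | $\pi-s$ | $\eta(s)$ | $\pi-\eta(s)$ |

Near $j\pi$, the two adjoining pieces lie on the line of slope $m_j-m_{j-1}$ with value $\pi\max\{m_{j-1},m_j\}$ at $j\pi$. Hence $z_-$ is $C^2$, and $|\dot z_-|\le1$.

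Since $j+m_j$ is odd, we have $\sin s\,\sin z_-(s)\le0$ on $\mathbb R$. The choice of $K$ then gives $\Phi(s,z_-,\dot z_-)\le-|\ddot z_-|$. For $z_+:=z_-+\pi$, the sign of $\Phi$ is reversed. Both differential inequalities in Nagumo's theorem therefore hold.

On $[-l,l]$, take a solution between $z_-$ and $z_+$ with the boundary values of $z_-$. By the mean value theorem, $|\dot z|\le1$ at some point. Every line of slope $\pm2$ solves (13), so uniqueness gives $|\dot z|<2$ throughout. A subsequence as $l\to\infty$ converges to a solution on $\mathbb R$ between $z_-$ and $z_+$. This solution cannot be a line of slope $\pm2$, so it also satisfies $|\dot z|<2$. The bound $|z-\Lambda|\le4\pi$ follows from the choice of $m_j$. This proves the claim.

Now evaluate
$$\bar y(t):=\Big(\cos s,\ \sin s,\ \cos z,\ \sin z,\ \sqrt{1-\dot z^2/4},\ \dot z/2\Big)$$
at $s=\mu t$. Then $\|\bar y\|^2=3$, and (13) shows that $\bar y$ solves $\dot y=F(y)$. Since $h(\bar y)=\dot z/40$, we conclude that
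$$\int_0^th(\bar y)=\frac{z(\mu t)-z(0)}{40\mu}=\log U(t)+O(1).\qquad∎$$

### B. Proof of Lemma 8

We use the Fourier expansion
$$g(\theta)=\sum_{p,q\ge1}2^{-p-q}e^{i(q\theta_1-p\theta_2)}.$$

Suppose first that $\inf_{t>0}U(t)/t>0$, and take $\omega=1$. The terms with $p=q$ are constant along the flow, and their sum has modulus at least $\frac15$. The other terms contribute at most 2 to $|I|$. Hence $t/5-2\le|I(\theta,t)|\le t$. Both assertions follow, since $U(S)\le e^{S/40}$.

We may now assume that $\liminf_{t\to\infty}U(t)/t=0$. Consider an irrational number $\omega=[0;1,n_2,n_3,\dots]$ with convergents $p_j/q_j$. Then $q_0=q_1=1$, $q_{j+1}=n_{j+1}q_j+q_{j-1}$, and $1\le p_j\le q_j$ for $j\ge1$. We use two classical facts [19]. First,
$$\frac1{2q_{j+1}}<|q_j\omega-p_j|<\frac1{q_{j+1}}.$$
Second, $|q\omega-p|\ge1/(2q)$ whenever $p/q$ is not a convergent.

By the second fact, the Fourier terms that do not correspond to convergents contribute $O(1)$ to $I$. Let $I_j$ be the contribution of all multiples of $(p_j,q_j)$, and put $g_j:=2^{-p_j-q_j}\le\frac14$. The first fact gives
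$$|I_j(\theta,t)|\le6g_j\min\{t,q_{j+1}\},\qquad |I_j(\theta,t)|\ge\tfrac12g_jt\quad\text{if }t\le q_{j+1}.\tag{14}$$
For the lower bound, note that the first multiple contributes a modulus of at least $0.9g_jt$, and the others at most $g_jt/3$. We also have $g_jq_j\le\frac14$ and $\sum_jg_jq_j\le C$.

**Choice of $\omega$.** We choose the partial quotients recursively, marking some of the indices. For a marked index $j$, write $A_j:=U(q_{j+1})$. Index 1 is marked. An index $j>1$ is marked exactly when $U(2q_j)\ge100A'$, where $A'$ is the value of $A$ at the preceding marked index.

- If $j$ is unmarked, set $n_{j+1}:=1$.
- If $j$ is marked, let $n_{j+1}\ge2$ be the least integer for which $g_jq_{j+1}\ge U(q_{j+1})$.

This integer exists because $U$ is nondecreasing and $\liminf U(t)/t=0$. Since $U$ is unbounded, infinitely many indices are marked. Successive values of $A_j$ increase by a factor of at least 100.

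For marked $j$, we claim that
$$g_jt\le2U(t),\qquad 0\le t\le q_{j+1}.\tag{15}$$
This is immediate if $t\le3q_j$. Otherwise, take the largest number $t'=nq_j+q_{j-1}$ below $t$, with $n$ an integer. Then $2\le n<n_{j+1}$, so minimality gives $g_jt'<U(t')$. Hence $g_jt\le U(t)+\frac14$, which proves (15).

**Upper bound.** Fix $t$. By (14), the unmarked indices and the indices with $q_j>t$ together contribute $O(1)$. A marked index with $q_{j+1}\le t$ contributes at most $12A_j$, by (14) and (15). These values grow geometrically and satisfy $A_j\le U(t)$, so their total is at most $13U(t)$. At most one index remains, and it contributes at most $12U(t)$. Thus $|I(\theta,t)|\le CU(t)$.

**Lower bound.** For large $S$, let $j$ be the first marked index with $100A_j\ge U(S)$. The value $A'$ at the preceding marked index satisfies $100A'<U(S)$.

We first check that $q_j<S$. If $j-1$ is marked, then $U(q_j)=A'<U(S)$. If $j-1$ is unmarked, then $q_j\le2q_{j-1}$ and $U(2q_{j-1})<100A'<U(S)$. In both cases, monotonicity of $U$ gives $q_j<S$.

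Put $A:=\min\{A_j,U(S)\}$ and $t:=A/g_j$. Then $A\ge100A'$ and $A\ge U(S)/100$. Moreover,
$$t\le q_{j+1},\qquad t\le e^{S/40}4^S\le e^{2S}.$$
By (14), $|I_j(\theta,t)|\ge A/2$. Earlier marked indices contribute at most $13A'\le0.13A$. Unmarked indices contribute $O(1)$. So do the indices $l>j$, since $t\le q_l$. For large $S$, we conclude that
$$|I(\theta,t)|\ge A/4\ge U(S)/400,\qquad\forall\theta\in\mathbb T^2.\qquad∎$$
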